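# Safe Decision Making from Failures Alone: The Trade-off between Failures and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe decision making over a convex strategy set in $\mathbb R^d$, $d\ge2$, with a linear utility and unknown linear constraints, when *costs are never measured*. Starting from a known safe ball, the agent only learns, without noise, whether each strategy it plays is safe. Some failures are then unavoidable, and we ask how many. With one one-sided constraint and noisy bandit feedback on the utility, $\tilde O(\sqrt T)$ regret on every strategy set requires $\frac{\ln 2}{2}d$ failures, and $\frac{\ln 2}{2}d+O(\sqrt d)$ suffice. If the utility is known, regret $\tilde O(T^\nu)$ costs $\frac d2\ln\frac1\nu$ failures to leading order in $d$, for every $\nu\in(0,1)$. With $m\le d/2$ constraints and a known utility, the worst-case regret is linear with fewer than $m$ failures, and its exponent with $k\ge m$ failures is $\exp(-\Theta(k/(md)))$. The regret bounds hide factors exponential in $d$, and the algorithms are not designed to be computationally efficient.

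## 1 Introduction

An agent that learns under safety constraints needs some way to locate the boundary of the safe region. Bernasconi et al. [2022] give a general answer for linear costs. If the feedback yields confidence regions for the cost and utility vectors that shrink at rate $1/\sqrt t$, their algorithm BAN-SOLO plays in the polar of the cost region and aims at $O(\sqrt T)$ regret with no unsafe round. Other work on safe learning likewise relies on cost information collected *while playing safely* [Amani et al., 2019, Sridharan and Yoo, 2024, Pacchiano et al., 2025].

With humans in the loop, such information may not exist. A user's dissatisfaction is often seen only when the user leaves, and a mechanical limit only when something breaks. In this work the only cost feedback is whether the last strategy was safe. We give the agent a budget of $k$ failures and ask what regret it can guarantee.

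Searching for the constraint one coordinate at a time spends a failure per dimension. We show that fewer are enough, and we find the right number. For one constraint, each failure divides the optimal regret exponent by about $1+2/d$. In particular, the $\sqrt T$ rate costs about $0.347\,d$ failures, whether the utility is known or learned from bandit feedback (Corollary 1). For $m\le d$ constraints and a known utility, sublinear regret starts at exactly $m$ failures, however large $d$ is (Theorem 5).

**Earlier work.** Failure budgets have been studied empirically in Bayesian optimization [Marco et al., 2020]. In one dimension our problem is essentially the posted-price problem of Kleinberg and Leighton [2003], whose line search we use. Its contextual version has regret $O(d\log\log T+d\log d)$ [Liu et al., 2021], with search directions chosen by an adversary.

The closest idea is in self-directed classification. Diakonikolas et al. [2023] order their queries so that the first mistake is very informative, and label $n$ random points on the sphere with $O(d\log\log n)$ mistakes. Their mistakes can be of either sign, and correct predictions are free. Here only unsafe rounds are failures, every round incurs regret, and the strategy set is an arbitrary convex body.

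Our feedback is a membership oracle. Results on optimization with such oracles count all queries alike [Lee et al., 2018, Vempala, 2026], while Zhang et al. [2026] avoid failures by using quantum access. We know of no earlier characterization of the regret under a failure budget for $d\ge2$.

Our proofs borrow the packing argument of Dudley [1974], the log-Laplace transform of a convex body (as in Bubeck and Eldan [2015]), the rectangle method of Yao [1979], and the classical device of touching a convex function by a paraboloid.

## 2 Preliminaries

### 2.1 Decision Making with Failure Feedback

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. The agent knows $r>0$, a horizon $T\ge3$, and a compact convex set $\mathcal X$ with $r\mathbb B\subseteq\mathcal X\subseteq\mathbb B$. The utility is $u(x)=\langle x,y\rangle$ with $\|y\|\le1$. The safe set is
$$\mathcal X^\star=\{x\in\mathcal X:\langle x,\omega_i\rangle\le1\ \text{ for all } i\in[m]\},$$
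where the $\omega_i$ are unknown and $\|\omega_i\|\le1/r$. Thus $r\mathbb B$ is known to be safe. An interval constraint $\langle x,\omega\rangle\in[\alpha,\beta]$ with $\alpha<0<\beta$ is a special case of $m=2$. For $m=1$ we write $\omega^\star=\omega_1$ and $c(x)=\langle x,\omega^\star\rangle$.

At round $t$ the agent plays $x^t\in\mathcal X$ and learns whether $x^t\in\mathcal X^\star$. If not, the round is a *failure*. The agent is not told which constraint was violated. A possibly randomized agent has *budget* $k$ if, on every instance, it almost surely fails at most $k$ times.

We consider two cases:

- *Known utility:* the agent knows $y$.
- *Bandit utility:* the agent observes $u(x^t)$ plus conditionally centered 1-sub-Gaussian noise.

Let $v=\max_{\mathcal X^\star}u$, and call $v-u(x)$ the *gap* of $x$. The regret is $R^T=\sum_{t\le T}(v-u(x^t))$.

**Definition 1.** $\nu^\star(d,m,k)$ is the infimum of the $\nu$ such that, for every $r$, $\mathcal X$ and known $y$, the minimax expected regret with budget $k$ is $O(T^\nu)$.

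### 2.2 Standard Tools

A *line search with $h$ levels and $N$ steps* walks from a safe point $z_0$ to a point $z_1$ in $N$ equal steps and stops at the first failure. It then repeats on the last step, making $h$ walks in all. It uses at most $hN$ rounds and $h$ failures. Either it finds $z_1$ safe without failing, or it returns a safe and an unsafe point of the segment at distance at most $2/N^h$.

On any compact subset of $\mathbb B$, the algorithm OFUL has expected regret $O(d\sqrt T\ln T)$ against the best point of that subset [Abbasi-Yadkori et al., 2011].

**Additional Notation.** Unless stated otherwise, $C$ denotes constants depending only on $d,m,r$, and $\tilde O$ hides factors $C(\ln T)^C$. In counts of failures, $O(\cdot)$ hides absolute constants.

### 2.3 Structure of the paper

Section 3 gives the lower bound. Section 4 shows how to extract almost the largest possible progress from one failure. Section 5 iterates this step, and Section 6 treats several constraints. Complete proofs are in the appendix.

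## 3 A Lower Bound on the Regret

**Theorem 1.** *Let $1\le m<d$. There are $r$, $\mathcal X$ and $y$, depending only on $d$ and $m$, for which the following holds. If*
$$M:=T^{\left(1+\frac{2}{m(d-m+1)}\right)^{-k}}\ge 2k+1,$$
*then every agent with budget $k$, even one that knows $y$, has on some instance*
$$\mathbb E R^T\ge \frac{M}{C(k+1)\,m^{k/m}}-Ck .$$

For $m=1$ this gives $\nu^\star(d,1,k)\ge(1+2/d)^{-k}$.

### 3.1 Sketch of the Proof of Theorem 1

Take $m=1$ and let $\mathcal X$ be a cylinder. A fixed strategy is safe and $\epsilon$-optimal for a fraction of about $\epsilon^{d/2}$ of the constraints. The agent's only information is the times of its failures. While its gap is $\epsilon$, an agent with regret $R$ can wait at most $R/\epsilon$ rounds, so its next failure has at most that many possible times. Each failure therefore multiplies $\ln(R/\epsilon)$ by at most about $1+2/d$.

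## 4 Exploiting Duality to Learn from One Failure

In this section and the next, $m=1$.

The agent would like to try strategies in decreasing order of utility and stop at the first safe one. That order makes every attempt but the last a failure. Reflecting the attempts through a point on the boundary reverses the roles of safe and unsafe.

A *comparison with tolerance $\zeta$* takes $x\in\mathbb B$ and $\beta\in\mathbb R$, and answers *low* or *high*. Low guarantees $c(x)<\beta$, and high guarantees $c(x)\ge\beta-\zeta$.

**Lemma 1 (Mirror).** *Let $0<\rho\le1$. Suppose the agent knows a* pivot *$b\in(1-\rho)\mathcal X$ with $1-\xi\le c(b)\le1$. Then it can make any comparison with tolerance $4\xi/(\rho r^2)$ by playing at most one strategy, within distance $\rho$ of $b$. Only the answer low can cause a failure.*

Learning all of $\omega^\star$ would be wasteful. The agent only locates the cost on a set that contains the optimum. Put
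$$H=1+4d\ln T,\qquad \Lambda=4H+2/r,\qquad p=d/2+1 .$$

**Definition 2.** A *bracket* is a tuple $(A,x_0,\sigma,U)$ with $\sigma,U>0$ such that:

1. $A\subseteq\mathcal X$ is compact and convex, and contains an optimal safe strategy $x^\star$;
2. $x_0\in A$ and $c(x_0)\le1-\sigma$;
3. $|c-1|\le\Lambda\sigma$ on $A$;
4. $u$ varies by at most $U$ on $A$.

The tuple $(\mathcal X,0,1,2)$ is a bracket. In any bracket, $x_0$ is safe and has gap at most $U$.

**Theorem 2 (Peeling).** *Let $T^{-1/2}\le\theta\le1/(5\Lambda)$ and $\eta=\theta/(5\Lambda)$. Suppose the agent has:*

- *a bracket $(A,x_0,\sigma,U)$;*
- *an affine function $\hat u$ with $|\hat u-u|\le\Delta:=\eta^2U/(8000d\Lambda)$ on $A$;*
- *comparisons with tolerance $\eta\sigma/1000$.*

*Then it can compute a bracket $(A',x_0',\sigma',\theta U)$ with $\sigma'\ge\theta^2\sigma$, using $\tilde O(\theta^{-p})$ comparisons, of which only the last is answered low.*

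### 4.1 Sketch of the Proof of Theorem 2

Condition 3 confines $\omega^\star$ to a set $W$ dual to $A$. We lower a utility level gradually and ask whether some strategy above that level is safe. The best safety margin above the level is a convex function of $\omega$, which we smooth into a log-partition function.

We pick the most optimistic $\omega\in W$ and compare along the gradient there. A high answer peels a cap off $W$. The primal–dual pairs picked at one level are well separated, so there are only about $\theta^{-d/2}$ of them. A low answer says that $\omega^\star$ and $\omega$ define almost the same Gibbs measure. This pins down the cost on all the strategies that can still be optimal.

## 5 Algorithm

One pivot serves for $L=\lfloor\sqrt d\rfloor$ applications of Theorem 2. Let $q=1+L/p\le2$. Given a parameter $M\ge(5\Lambda)^p$, let $n_i=M^{q^i}$.

> **Algorithm 1** MIRROR-PEEL
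>
> 1. Start from the bracket $(\mathcal X,0,1,2)$.
> 2. **for** $i=0,1,\dots$ **while** $n_i<T$ **do**
> 3. &emsp; Play greedily, slightly inside $\mathcal X$, until a failure occurs. ▷ Appendix D
> 4. &emsp; Find a pivot by a line search with 6 levels.
> 5. &emsp; Apply Theorem 2 $L$ times with $\theta=n_i^{-1/p}$, comparing through Lemma 1.
> 6. Play $x_0$ in all remaining rounds.

**Theorem 3.** *With one constraint and a known utility, for every $k$ there is a deterministic agent with budget $k$ and*
$$R^T\le C(\ln T)^C\,T^{\nu_k},\qquad \nu_k=\Big(1+\frac{2L}{d+2}\Big)^{-\lfloor k/(L+7)\rfloor}.$$
*The constant $C$ does not depend on $k$.*

**Theorem 4.** *With one constraint and a bandit utility, for every $\nu\in[1/2,1)$ there is an agent with budget $\frac d2\ln\frac1\nu+O(\sqrt d)$ and $\mathbb E R^T=\tilde O(T^\nu)$.*

Together with Theorem 1, these give our main result.

**Corollary 1.** *Consider one constraint. Let $\nu\in(0,1)$ with a known utility, or $\nu\in[1/2,1)$ with a bandit utility. The least budget $k^\star$ that allows expected regret $\tilde O(T^\nu)$ on every strategy set satisfies*
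$$\frac d2\ln\frac1\nu\ \le\ k^\star\ \le\ \Big(\frac d2+O(\sqrt d)\Big)\ln\frac1\nu+O(\sqrt d).$$
*With a known utility and $T\to\infty$, polylogarithmic regret requires $(\frac d2-o(1))\ln\ln T$ failures, and $(\frac d2+O(\sqrt d))\ln\ln T$ suffice.*

## 6 Several Constraints

The next theorem covers interval constraints, and also the small budgets for which Theorem 3 is vacuous.

**Theorem 5.**

1. *If $k<m\le d$, then $\nu^\star(d,m,k)=1$.*
2. *If $k\ge m$, then $\nu^\star(d,m,k)\le\exp\big(-\frac{k}{42md}\big)$. If also $m\le d/2$, then $\nu^\star(d,m,k)\ge\exp\big(-\frac{4k}{md}\big)$.*
3. *With a bandit utility, a budget of $m(2d+4)$ allows expected regret $\tilde O(\sqrt T)$. For $m<d$, this rate requires a budget of at least $\frac{\ln2}{2}m(d-m+1)$ in the worst case.*

## 7 Conclusions

When safe play gives no measurement of the costs, the number of failures governs the regret exponent. We determined this relation to leading order in $d$ for one one-sided constraint, and up to an absolute constant in the number of failures for $m\le d/2$ constraints. The leading constant for $m\ge2$ remains open. So do noisy failure signals, and efficient algorithms with the same budgets and a polynomial dependence on $d$.

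## A Structure of the Appendix

Appendices B, C, D and E contain the proofs for Sections 3, 4, 5 and 6, respectively. We describe lower-bound instances in convenient units. Rescaling them to fit Section 2.1 changes the regret by a constant factor.

## B Proofs Omitted from Section 3

**Proof of Theorem 1.** Let $n=d-m$, and write $x=(\xi,z)\in\mathbb R^n\times\mathbb R^m$. Take
$$\mathcal X=\{\|\xi\|\le1\}\times[-3,3]^m,\qquad u(x)=\sum_iz_i .$$
Constraint $i$ is $z_i\le\beta_i+\langle a_i,\xi\rangle$. Draw all parameters independently, with $a_i$ uniform in the unit ball of $\mathbb R^n$ and $\beta_i$ uniform in $[1,2]$.

With $S=\sum_ia_i$, we have $v=\sum_i\beta_i+\|S\|$. The gap of $x$ is
$$\sum_i\big(\beta_i+\langle a_i,\xi\rangle-z_i\big)+\big(\|S\|-\langle S,\xi\rangle\big).$$

*One strategy fits few instances.* Suppose that $x$ is safe with gap at most $\epsilon$. All the terms above are then in $[0,\epsilon]$. Let $e$ be a unit vector with $\xi\in\mathbb Re$. The component of $S$ orthogonal to $e$ has squared norm
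$$(\|S\|-|\langle S,e\rangle|)(\|S\|+|\langle S,e\rangle|)\le2m\epsilon .$$
So, given $x$ and the other constraints, $a_i$ lies within $\sqrt{2m\epsilon}$ of a fixed line. Given also $a_i$, the number $\beta_i$ lies in an interval of length $\epsilon$. This has conditional probability at most
$$\delta(\epsilon):=(C_0\epsilon)^{p_0},\qquad p_0=\frac{n+1}2\ge1,$$
where $C_0$ depends only on $d$ and $m$.

*Transcripts.* Fix the agent's randomness. For the analysis, label each failure by the least index of a violated constraint. The instances that produce a given labelled transcript form a product set $P=P_1\times\dots\times P_m$. The transcript also determines the safe strategy of highest utility played so far.

Let $G\subseteq P$ be the event that this strategy has gap at most $\epsilon$. For every $i$,
$$\Pr(G)\le\delta(\epsilon)\prod_{l\ne i}\Pr(P_l).$$
The geometric mean over $i$ gives $\Pr(G)\le\delta(\epsilon)\Pr(P)^{1-1/m}$. By Hölder's inequality, the events $G$ of $N$ distinct transcripts of equal length have total probability at most
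$$\delta(\epsilon)N^{1/m}.\tag{1}$$

*Counting.* Put $q_0=1+1/(mp_0)$, $s_j=M^{q_0^{\,j-1}}$ and $\tau_j=\lfloor s_j\rfloor$. Then $\tau_{k+1}=T$ and $\prod_{i<j}s_i=(s_j/M)^{mp_0}$.

Let $j\le k+1$ be the first index such that fewer than $j$ failures occur in the first $\tau_j$ rounds. For each $i<j$, the $i$-th failure occurs by round $\tau_i$. Hence the number of possible transcripts of the first $\tau_j$ rounds is at most
$$N_j=m^k(s_j/M)^{mp_0}.$$

Suppose that the gaps of all safe rounds sum to at most $B$. Since $\tau_j\ge2k+1$, at least $\tau_j/2\ge s_j/4$ of the first $\tau_j$ rounds are safe. One of them has gap at most $4B/s_j$. By (1), summed over $j$, this has probability at most
$$(k+1)\,m^{k/m}\,(4C_0B/M)^{p_0}.$$
This is at most $1/2$ for $B=M/(8C_0(k+1)m^{k/m})$.

Safe rounds have nonnegative gap, and each failure has gap at least $-3m$. Averaging over the agent's randomness gives $\mathbb ER^T\ge B/2-3mk$. ∎

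## C Proofs Omitted from Section 4

**Proof of Lemma 1.** Since $|c(x)|\le1/r$, the answer is known without playing if $|\beta|>1/r$. Otherwise, let $\kappa=\rho r^2/2$ and play
$$z=b+\kappa(\beta b-x).$$
We have $\|z-b\|\le\rho r$, so $z\in(1-\rho)\mathcal X+\rho r\mathbb B\subseteq\mathcal X$. As $c(z)=(1+\kappa\beta)c(b)-\kappa c(x)$ and $0<1+\kappa\beta<2$,
$$1+\kappa(\beta-c(x))-2\xi\ \le\ c(z)\ \le\ 1+\kappa(\beta-c(x)).$$
A failure implies $c(x)<\beta$, and we answer low. A safe round implies $c(x)\ge\beta-2\xi/\kappa$, and we answer high. ∎

**Proof of Theorem 2.** Note that $\eta\ge\theta^2\ge1/T$. Put
$$\gamma=\eta\sigma,\quad \zeta=\frac{\gamma}{1000},\quad w=\Lambda\sigma,\quad \vartheta=\frac{\zeta}{4dw},\quad \tau_l=\frac{\eta U}{(1-\vartheta)^l}.$$
Then $\tau_{l+1}-\tau_l\ge\vartheta\eta U=2\Delta$. Let $\bar x$ maximize $\hat u$ on $A$, and define
$$A_l=\{x\in A:\hat u(x)\ge\hat u(\bar x)-\tau_l\},$$
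$$W_0=\{\omega:\ \|\omega\|\le1/r,\ \ |\langle x,\omega\rangle-1|\le w\text{ for all }x\in A\}.$$
The set $W_0$ is compact and contains $\omega^\star$.

Let $\lambda$ be the uniform probability measure on $A$ within its affine hull. Define
$$\Phi_l(\omega)=\gamma\ln\int_{A_l}e^{(1-\langle x,\omega\rangle)/\gamma}\,d\lambda(x),\qquad g_l(\omega)=\max_{x\in A_l}\big(1-\langle x,\omega\rangle\big).$$
Let $\mu_{l,\omega}$ be the probability measure on $A_l$ with density proportional to the integrand, and let $x_l(\omega)\in A_l$ be its mean. The function $\Phi_l$ is convex, with gradient $-x_l(\omega)$.

*Step 1: two estimates.* For $\omega\in W_0$, we claim
$$\Phi_l(\omega)\le1-\langle x_l(\omega),\omega\rangle\le g_l(\omega)\le\Phi_l(\omega)+H\gamma,\tag{2}$$
$$\Phi_{l+1}(\omega)\le\Phi_l(\omega)+\zeta .\tag{3}$$

The first two terms of (2) differ by $\gamma\,\mathrm{KL}(\mu_{l,\omega}\|\lambda)\ge0$, and the middle inequality is clear. For the last one, $\hat u$ varies by at most $2U$ on $A$. So $A_l$ contains the copy of $A$ shrunk toward $\bar x$ with ratio $\eta/2$. Now shrink $A_l$ toward a point attaining $g_l(\omega)$, with ratio $\gamma/(2w)=\eta/(2\Lambda)$. The resulting set has measure at least $\eta^{3d}\ge T^{-3d}$, and on it $1-\langle x,\omega\rangle\ge g_l(\omega)-\gamma$. This proves (2).

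For (3), consider $\pi(x)=(1-\vartheta)x+\vartheta\bar x$. It maps $A_{l+1}$ into $A_l$. It changes $\langle\cdot,\omega\rangle$ by at most $2\vartheta w\le\zeta/2$. It multiplies measures by at least $e^{-2d\vartheta}$, and $2d\vartheta\gamma\le\zeta/2$. A change of variables gives (3).

*Step 2: the procedure.* Start with $W=W_0$ and $l=0$, and repeat the following.

- Let $\omega$ maximize $\Phi_l$ on $W$. If $\Phi_l(\omega)\le2\gamma$, increase $l$ by one and restart this step.
- Otherwise let $x=x_l(\omega)$, and compare $c(x)$ with $\langle x,\omega\rangle+3\zeta$.
- If the answer is low, stop.
- If it is high, replace $W$ by $W\cap\{\omega':\langle x,\omega'-\omega\rangle\ge2\zeta\}$.

We always have $\omega^\star\in W$. Once $\tau_l\ge2U$ we have $A_l=A$, and (2) gives $\Phi_l(\omega^\star)\ge\sigma-H\gamma>2\gamma$. So $l$ never exceeds $\lceil\ln(2T)/\vartheta\rceil$. By (3), each comparison made with $l\ge1$ has
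$$2\gamma<\Phi_l(\omega)\le2\gamma+\zeta .\tag{4}$$

*Step 3: the number of comparisons.* The comparisons with a given $l\ge1$ form one group. Split those with $l=0$ into at most $w/\zeta$ groups, in each of which $\Phi_0(\omega)$ varies by at most $\zeta$.

Let $(\omega,x)$ precede $(\omega',x')$ in the same group. The update of $W$ gives $\langle x,\omega'-\omega\rangle\ge2\zeta$. Convexity gives $\langle x',\omega'-\omega\rangle\le\Phi_l(\omega)-\Phi_l(\omega')\le\zeta$. Therefore
$$\langle x-x',\omega'-\omega\rangle\ge\zeta .$$

By John's theorem, the span of $A-A$ has a Euclidean norm $|\cdot|$ whose unit ball $E$ satisfies $E\subseteq A-A\subseteq\sqrt d\,E$. Let $\tilde\omega$ represent the restriction of $\langle\cdot,\omega\rangle$ in this Euclidean structure. Then $|\tilde\omega|\le2w$.

The points $x-\bar x-\tilde\omega/w$ lie in a ball of radius $\sqrt d+2$. Since $|e+e'|^2$ is at least four times the inner product of $e$ and $e'$, the points of a group are $2\sqrt{\zeta/w}$-separated. Hence a group has at most
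$$\big(1+(\sqrt d+2)\sqrt{w/\zeta}\big)^d$$
elements. Both $w/\zeta$ and the number of groups are $\tilde O(1/\theta)$. So the procedure stops after $\tilde O(\theta^{-d/2-1})$ comparisons.

*Step 4: what the low answer implies.* Let $l,\omega,x$ be the values at the last comparison. Take expectations under $\mu_{l,\omega}$, and let
$$Z(z)=\langle z,\omega-\omega^\star\rangle/\gamma .$$
Because $\omega$ maximizes $\Phi_l$ on $W\ni\omega^\star$,
$$\mathbb Ee^Z=e^{(\Phi_l(\omega^\star)-\Phi_l(\omega))/\gamma}\le1 .$$
The low answer gives $\mathbb EZ=Z(x)\ge-0.003$. Thus $\mathbb E[e^Z-1-Z]\le0.003$.

The function $\phi(t)=e^{-t}-1+t$ is convex and increasing for $t\ge0$. It satisfies $e^Z-1-Z\ge\phi(|Z|)$ and $\phi(0.1)>0.004$. Jensen's inequality yields $\mathbb E|Z|\le0.1$.

We turn this into a pointwise bound. Let $h(z)=(\langle z,\omega\rangle-1+g_l(\omega))/\gamma$. This function is nonnegative on $A_l$, and the density of $\mu_{l,\omega}$ is proportional to $e^{-h}$. Fix $z\in A_l$, and put
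$$s=\frac1{2d+h(z)},\qquad \varphi(z')=(1-s)z'+sz .$$
The map $\varphi$ sends $A_l$ into itself, and $h\circ\varphi\le h+sh(z)$ there. Changing variables,
$$\mathbb E|Z\circ\varphi|\le e^{sh(z)}(1-s)^{-d}\,\mathbb E|Z|\le e\,\mathbb E|Z| .$$
Since $sZ(z)=Z\circ\varphi-(1-s)Z$, we get $s|Z(z)|\le(e+1)/10<1/2$. That is,
$$|Z(z)|\le d+h(z)/2\qquad\text{for all }z\in A_l .\tag{5}$$

*Step 5: the new bracket.* Let $x_0'=x$ and $\sigma'=\Phi_l(\omega)-\gamma$. Then $\sigma'>\gamma\ge\theta^2\sigma$. By (2) and the low answer,
$$c(x)<1-\Phi_l(\omega)+3\zeta\le1-\sigma' .$$
Also $g_l(\omega)\le(H+2)\sigma'$.

Write $f(z)=\langle z,\omega\rangle-1$. For $z\in A_{l+1}$, apply (5) at $\pi(z)\in A_l$. Recall that $\pi$ changes both $c$ and $f$ by at most $\zeta/2$. Using $d+1+(H+2)/2\le H$, we obtain
$$|c(z)-1-f(z)|\le f(z)/2+H\sigma'\qquad\text{for all }z\in A_{l+1}.\tag{6}$$
Define
$$A'=\{z\in A_{l+1}:f(z)\le2H\sigma'\}.$$
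Inequality (6) has three consequences:

- On $A_{l+1}$ we have $f\ge-2H\sigma'$, and hence $c\ge1-2H\sigma'$.
- Every safe point of $A_{l+1}$ lies in $A'$.
- On $A'$ we have $c\le1+4H\sigma'$.

This gives conditions 2 and 3 of Definition 2. Since $x$ is safe, $\hat u(x^\star)\ge\hat u(x)-2\Delta$. As $x\in A_l$, this puts $x^\star$ in $A_{l+1}$, and so in $A'$. This is condition 1.

It remains to bound the variation of $u$ on $A'$. If $l=0$, it is at most $\tau_1+2\Delta\le\theta U$.

If $l\ge1$, then (4) gives $\sigma'\le2\gamma$. So $\Lambda\sigma'\le t\sigma$, where $t=2\Lambda\eta<1$. Let $z\in A'$.

- The point $(1-t)z+tx_0$ is safe. Hence $u(z)\le v+tU$.
- The point $(1-t)x^\star+tx_0\in A$ has cost at most $1-t\sigma<1-2H\sigma'$. It is therefore outside $A_{l+1}$, and has smaller $\hat u$ than $z$. Hence $u(z)\ge v-tU-2\Delta$.

The variation is at most $2tU+2\Delta\le5\Lambda\eta U=\theta U$. ∎

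## D Proofs Omitted from Section 5

**Proof of Theorem 3.** Let $J=\lfloor k/(L+7)\rfloor$ and $M=\max\{T^{q^{-J}},(5\Lambda)^p\}$. Call an iteration of Algorithm 1 a *block*. There are at most $J$ blocks, and also at most $C\ln T$. We show that block $i$ starts with
$$U=2M/n_i,\qquad \sigma\ge(U/2)^2,$$
fails at most $L+7$ times, and has regret $\tilde O(M)$.

*Line 3.* Let $x^+$ maximize $u$ on $\mathcal X$, and let $\rho_h=M/n_h$. Play $(1-\rho_h)x^+$ for $h=i+1,i+2,\dots$. If this point is safe for some $h$ with $n_h\ge T$, play it until the end, at a total regret of at most $M$. The rounds before that have regret $\tilde O(1)$.

Otherwise, let $z_1$ be the first failure, at index $h$. Put $n=n_{h-1}$ and $\rho=\rho_h$. Let $z_0=(1-\rho)x_0$ if $h=i+1$, and let $z_0$ be the previously played point otherwise. Then:

> (P) $n\ge n_i$ and $n^{-2}\le\rho\le M/n$. The point $z_0$ is safe and $z_1$ is unsafe. Both lie in $(1-\rho)\mathcal X$ and have gap at most $3M/n$.

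*Line 4.* Run a line search from $z_0$ to $z_1$ with 6 levels and $N=\lceil5n/r\rceil$ steps. Its regret is at most $CM$. Its safe output is a pivot with $\xi=2/(rN^6)$. Lemma 1 then provides comparisons with tolerance
$$\frac{8}{\rho r^3N^6}\le\frac{n_i^{-4}}{1000},$$
each of gap at most $4M/n_i$.

*Line 5.* The value $\theta=n_i^{-1/p}$ is admissible in Theorem 2, because $(5\Lambda)^p\le n_i<T$ and $p\ge2$. Take $\hat u=u$. Each application preserves $\sigma\ge(U/2)^2$, and the $L$ applications multiply $U$ by $\theta^L=n_i/n_{i+1}$. The tolerance is sufficient, since throughout the block
$$\eta\sigma\ge(\theta U/2)^2\ge(M/n_{i+1})^2\ge n_i^{-4}.$$
The applications use $L$ failures at most, and $\tilde O(n_i)$ rounds of gap at most $4M/n_i$.

A block thus has at most $1+6+L$ failures and regret $\tilde O(M)$. After the last block, $x_0$ has gap at most $2M/T$. Finally, $M\le(5\Lambda)^pT^{\nu_k}$. ∎

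**Proof of Theorem 4.** We may assume that $T$ is large in terms of $d$ and $r$, since otherwise the agent can play $0$. Let $M=T^\nu\ge\sqrt T$ and $\epsilon=T^{-4/p}$. We make three changes to Algorithm 1.

*Greedy play.* In line 3, run OFUL on $(1-\rho)A$ with $\rho=1/T$, until the first failure $z_1$ or the end of the horizon. Since $x^\star\in A$, this has expected regret $\tilde O(\sqrt T)$. Property (P) holds with $n=n_i$ and $z_0=(1-\rho)x_0$.

*Estimating the utility.* Let $b_0,\dots,b_{d'}$, $d'\le d$, be the vertices of a simplex of maximal volume in $A$. Every point of $A$ is an affine combination of them with coefficients in $[-1,1]$, since otherwise replacing a vertex would increase the volume (compare Awerbuch and Kleinberg [2008]).

By conditions 2 and 3 of Definition 2, the points $(\Lambda x_0+b_j)/(\Lambda+1)$ are safe. They have gap at most $U$. Before each application of Theorem 2, play each of these points, and $x_0$, for $\tilde O(\Delta^{-2})$ rounds. The empirical means determine an affine $\hat u$ with error at most $\Delta$ on $A$, except with probability $T^{-2}$. The regret of this step is $\tilde O(U\Delta^{-2})=\tilde O(\theta^{-4}/U)$.

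*Stopping early.* Leave the loop as soon as $\epsilon U<M/T$, and run the final stage below. Before that moment, $U\ge M/(\epsilon T)\ge1/(\epsilon M)$ and $\theta^{-4}\le1/\epsilon$. So each estimation step has regret $\tilde O(M)$. The loop is left within $J=\lceil\ln(1/\nu)/\ln q\rceil$ blocks, since $n_J\ge T$. At that point $U\ge1/T$ and $\sigma\ge1/(4T^2)$.

*Final stage.* Play greedily once more. After a failure, a line search with $\lceil\sqrt T\rceil$ steps and $O(1)$ levels gives comparisons with tolerance $T^{-6}$.

Take the simplex above for the current $A$, and let $\mathbf c=(c(b_j))_j$. This vector lies in a known ball of radius $\sqrt{d+1}\,\Lambda\sigma$. Comparisons at the points $-\sum_je_jb_j/\sqrt{d+1}$, $\|e\|\le1$, test linear functionals of $\mathbf c$.

One low answer shrinks the ball as follows. Normalize it to be the unit ball, and let $\delta=T^{-1/(2d+2)}$. List a $\delta$-net of the ball, of size at most $C\sqrt T$, in decreasing order of norm. For each net point $e$ in turn, test whether
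$$\langle e,\mathbf c\rangle>\|e\|^2-2\delta,$$
with tolerance $\delta/2$, so that low means yes. Stop at the first yes.

The net point nearest to $\mathbf c$ would be answered yes. So the point $e$ at which we stop has $\|e\|\ge\|\mathbf c\|-\delta$, and
$$\|e-\mathbf c\|^2\le\|\mathbf c\|^2-\|e\|^2+4\delta\le6\delta .$$

Repeat this 33 times. The tolerances needed are at least $\sigma\delta^{17}/C\ge T^{-6}$. The radius shrinks by a factor $CT^{-33/(4d+4)}$, and $33/(4d+4)>4/p$. For large $T$ we thus obtain an affine $\hat c$ with $|\hat c-c|\le\epsilon\sigma$ on $A$. This takes $C\sqrt T$ rounds and $O(1)$ failures.

Finally, run OFUL on $\{z\in A:\hat c(z)\le1-\epsilon\sigma\}$. This set is safe. It contains $(1-2\epsilon)x^\star+2\epsilon x_0$, whose gap is at most $2\epsilon U\le2M/T$.

*Conclusion.* If all utility estimates are accurate, there are at most $J(L+7)+O(1)$ failures, and all stages have regret $\tilde O(M)$ in expectation. If this count is ever exceeded, or a step is undefined, the agent plays $0$ from then on. Hence the budget holds surely, up to one more failure. Inaccurate estimates add at most $C$ to the expected regret.

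Since $1/\ln(1+x)\le1/x+1/2$ for $x>0$,
$$\frac{L+7}{\ln q}\le(L+7)\Big(\frac{d+2}{2L}+\frac12\Big)=\frac d2+O(\sqrt d).\tag{7}$$
As $\ln(1/\nu)\le\ln2$, the budget is $\frac d2\ln\frac1\nu+O(\sqrt d)$. ∎

**Proof of Corollary 1.** An agent that knows $y$ can simulate bandit feedback, so Theorem 1 applies in both cases. It requires $e^{-2k/d}\le(1+2/d)^{-k}\le\nu$, which is the lower bound. The upper bound follows from Theorems 3 and 4 and (7).

For polylogarithmic regret, use Theorem 3 with $k=(L+7)\lceil\ln\ln T/\ln q\rceil$, so that $T^{\nu_k}\le e$. Conversely, let $k\le(1-\epsilon)\frac d2\ln\ln T$ for a fixed $\epsilon>0$. Then Theorem 1 applies with $M\ge\exp((\ln T)^\epsilon)$, which exceeds every power of $\ln T$. ∎

## E Proofs Omitted from Section 6

In this appendix, $C$ may also depend on $j$ and $k$. Let
$$g(x)=\max\{0,\langle x,\omega_1\rangle,\dots,\langle x,\omega_m\rangle\}.$$
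This function is convex and $1/r$-Lipschitz. If $s>0$ and $x/s\in\mathcal X$, playing $x/s$ reveals whether $g(x)\le s$.

**Lemma 2.** *Let $0<\epsilon\le1/8$, $j\ge1$ and $z\in(1-4\epsilon)\mathcal X$. Suppose the agent knows a number $t_0\ge\max\{1,g(z)\}$. There is a procedure that either finds $z$ safe without failing, or fails $j$ times and returns $\hat\omega$ such that, for some $i$,*
$$\|\hat\omega-\omega_i\|\le\epsilon\qquad\text{and}\qquad\langle z,\omega_i\rangle>1-2\epsilon .$$
*It uses at most $C\epsilon^{-(2d+2)/j}\big(1+(t_0-1)/\epsilon\big)$ rounds. It plays only points $x/s$ with $\|x-z\|\le\epsilon$ and $1-2\epsilon\le s\le t_0+4\epsilon$.*

*Proof.* Define $\eta\le1/52$ by $(52\eta)^j=\epsilon r$. We maintain a ball $D=z'+\rho\mathbb B$, a vector $\hat\omega$ and a number $w$ such that $f=g-\langle\cdot,\hat\omega\rangle$ is $w$-Lipschitz on $D$. Initially $z'=z$, $\rho=\epsilon r/2$, $\hat\omega=0$ and $w=1/r$.

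*A sweep.* The function
$$F(x)=f(x)-(4w/\rho)\|x-z'\|^2$$
is $9w$-Lipschitz on $D$. Take an $\eta^2\rho$-net of $D$ that contains $z'$ and has at most $(3/\eta^2)^d$ points. Start from a known $t\ge\max_DF$. Repeatedly lower $t$ by $\eta^2w\rho$ and check $F(x)\le t$ at every net point. The check is made by playing $x/s$, where $s=t+g(x)-F(x)$ is a known number. Stop at the first failure, at the net point $x_1$. Then
$$t<F(x_1)\le t+\eta^2w\rho,\qquad \max_DF\le F(x_1)+10\eta^2w\rho .\tag{8}$$

At distance at least $\rho/2$ from $z'$ we have $F\le F(z')-w\rho/2$. So (8) forces $\|x_1-z'\|<\rho/2$.

Let $G=(8w/\rho)(x_1-z')$. By (8), on $x_1+2\eta\rho\mathbb B\subseteq D$,
$$f(x)-f(x_1)-\langle G,x-x_1\rangle\le26\eta^2w\rho .$$
The left side is convex and vanishes at the center. It is therefore at least $-26\eta^2w\rho$ on this ball, and $52\eta w$-Lipschitz on the concentric ball of half the radius. We may replace
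$$(z',\rho,\hat\omega,w)\quad\text{by}\quad(x_1,\ \eta\rho,\ \hat\omega+G,\ 52\eta w).$$
By (8), the new value $f(z')$ is known to lie in an interval of length at most the new $w\rho$.

*The procedure.* Make $j$ sweeps. The first starts at $t=t_0+\epsilon/2$, and its last pass is at exactly $t=1$. If it has no failure, $z$ is safe and we stop. Each later sweep starts at some $t\le f(z')+2w\rho$ and fails once $t<f(z')$, so it makes at most $2/\eta^2+1$ passes. This gives the bound on the number of rounds.

In the first sweep $1\le s\le t_0+3\epsilon$. Its failure shows that $g(x_1)>1$, so $1-\epsilon\le g\le t_0+\epsilon/2$ on the initial ball. That ball contains all later ones. In later sweeps,
$$s-g(x)=t-F(x)\in[-2w\rho,\,7w\rho],\qquad w\rho\le\epsilon/2 .$$
This gives the stated range of $s$. Since $x\in(1-2\epsilon)\mathcal X$, every played point is in $\mathcal X$.

At the end $w=\epsilon$. Let $\omega_i$ attain $g(z')\ge1-\epsilon$ at the last center. It is a subgradient of $g$ there, so $\|\omega_i-\hat\omega\|\le\epsilon$. Moreover, $\langle z,\omega_i\rangle\ge1-3\epsilon/2$. ∎

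**Proof of Theorem 5.**

*Part 1.* Take $\mathcal X=[-2,2]^d$ and $u(x)=\sum_{i\le m}x_i$. The base instance has the constraints $x_i\le1$ for $i\le m$. Variant $i$ relaxes the $i$-th constraint to $x_i\le2$.

On the base instance the agent fails fewer than $m$ times. So for some fixed $i$, with probability at least $1/m$, it never plays a point that violates only constraint $i$. On this event its run on variant $i$ is identical, and there every safe round has gap at least 1. Its expected regret on variant $i$ is at least $(T-k)/m-2mk$.

*A common construction.* The lower bounds in parts 2 and 3 follow from Theorem 1 and $\ln(1+x)\le x$. For the upper bounds, assume that $T$ is large. Keep a list $\mathcal L$ of the estimates returned by Lemma 2, and let
$$Q=(1-4\epsilon)\,\{x\in\mathcal X:\langle x,\hat\omega\rangle\le1+\epsilon\ \text{ for all }\hat\omega\in\mathcal L\}.$$
Then $(1-4\epsilon)\mathcal X^\star\subseteq Q$. Each constraint already estimated satisfies $\langle x,\omega_i\rangle\le1-2\epsilon$ on $Q$. Hence Lemma 2, applied at a point of $Q$, can only return an estimate of a new constraint. This happens at most $m$ times.

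*Part 2, small budgets.* Let $j=\lfloor k/m\rfloor\ge1$. Apply Lemma 2 with $t_0=1/r$ at the maximizer of $u$ on $Q$, and update $Q$. Repeat until the maximizer is found safe, and then play it until the end.

There are at most $mj\le k$ failures. The regret is at most $C\epsilon^{-1-(2d+2)/j}+4\epsilon T$. Taking $\epsilon=T^{-j/(2d+2+2j)}$ gives
$$\nu^\star\le1-\frac{j}{2d+2+2j}.\tag{9}$$

*Part 2, large budgets.* Let $J=\lfloor j/(4d+6)\rfloor$, $M=T^{2^{-J}}$ and $n_i=M^{2^i}$. Block $i<J$ uses $\epsilon=M/n_{i+1}\ge n_i^{-2}$. It starts with an empty list and a safe $\hat x$ of gap at most $4M/n_i$. Initially $\hat x=0$.

Run a line search from $(1-4\epsilon)\hat x$ to the maximizer of $u$ on $Q$, with 2 levels and $\lceil2(\epsilon r)^{-1/2}\rceil$ steps.

- If the maximizer is safe, it becomes the new $\hat x$, and the block ends. Its gap is at most $4\epsilon$.
- Otherwise we obtain an unsafe $z\in Q$ with $g(z)\le1+\epsilon$. Apply Lemma 2 at $z$ with $t_0=1+\epsilon$ and $4d+4$ failures, update $Q$, and repeat.

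A block fails at most $m(4d+6)$ times. It lasts at most $C\epsilon^{-1/2}\le Cn_i$ rounds, each of gap at most $CM/n_i$. After $J$ blocks, $\hat x$ has gap at most $4M/T$, and we play it until the end. Thus
$$\nu^\star\le2^{-\lfloor j/(4d+6)\rfloor}.\tag{10}$$

Use (9) for $j<4d+6$, and (10) otherwise. Since $d\ge2$, both give $\nu^\star\le e^{-j/(21d)}$. Finally, $j\ge k/(2m)$.

*Part 3.* Let $\epsilon=T^{-1/2}$, and run OFUL on $Q$. After a failure at $z_1$, run a line search from $0$ to $z_1$ with one level and $\lceil2/(\epsilon r)\rceil$ steps. It yields an unsafe $z\in Q$ with $g(z)\le1+\epsilon$. Apply Lemma 2 at $z$ with $t_0=1+\epsilon$ and $2d+2$ failures. Then update $Q$ and restart OFUL.

There are at most $m$ restarts. Each costs at most $2d+4$ failures and $C\sqrt T$ rounds. The best point of $Q$ always has gap at most $4\epsilon$. The expected regret is therefore $\tilde O(\sqrt T)$. ∎
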